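\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Fl}{\mathcal{F}}
\newcommand{\Di}{\mathbb{D}}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\cur}[1]{[\![#1]\!]}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfnz}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title{A short comparison of calibrations on coverings\\ and calibrations for currents in $\R^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Carioni and Pluda proved that, for points in convex position, calibrations for the Steiner problem can be transferred from currents with group coefficients to covering spaces and back. We give a short proof of both implications, based on one boundary integral and on reduction modulo $n$, in which no Steiner network appears. For points in arbitrary position we then show that the passage from coverings to currents is still possible, with a weaker regularity of the calibration, while the opposite passage can fail.
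\end{abstract}

\section{Introduction}

For a set $S=\{p_1,\dots,p_n\}$ of $n\ge2$ points of the plane, the \emph{Steiner problem} asks for
\begin{equation}\label{ste}
L:=\min\{\Ha^1(K): S\subset K\subset\R^2,\ K \text{ connected}\}\,.
\end{equation}
A candidate can be certified by a calibration, that is, a closed form which obeys a size bound and saturates it along the candidate. For \eqref{ste} this idea has taken three shapes: the paired calibrations of Lawlor and Morgan \cite{LM}, the calibrations for currents with coefficients in $\Z^{n-1}$ of Marchese and Massaccesi \cite{MM}, and the calibrations on a covering of $\R^2\setminus S$, defined in \cite{CP1} after \cite{ABP,Br}. See \cite{PP} for later applications.

The main result of Carioni and Pluda in \cite{CP} compares the last two notions. If $S$ lies on the boundary of a convex set, a calibration for a minimizing current yields one on the covering \cite[Theorem 3.2]{CP}. The converse holds once the norm $\|\cdot\|_\flat$ of \cite{MM} is replaced by a larger norm $\|\cdot\|_\natural$ \cite[Theorem 3.4]{CP}. Their proof passes from the covering to a minimal partition, and from the partition to an auxiliary current. That current is shown to be minimizing, hence calibrated, and the calibration identity is then translated interface by interface. Its minimality comes from the two theorems that identify the two minimum problems with \eqref{ste}. These rest on the regularity of minimal partitions \cite{CP1} and on the structure of integral $1$--currents \cite{MM}.

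We keep the linear change of unknowns of \cite{CP} and replace the verification. In both settings, a closed form within the size bound is a calibration exactly when one number attached to it equals the minimum. An integration along the boundary of the convex set shows that the two numbers correspond. It remains to compare the minima, and for the first implication this amounts to adding the components of a current modulo $n$. Neither equivalence theorem is used, and no calibration identity has to be checked along a minimizer. We also construct the fields outside the convex set, a step left implicit in \cite{CP}. Potentials of calibrations, on which we rely, already occur in \cite{LSW,MM}.

This covers every configuration for which \cite{CP} gives an argument. However, \cite[Theorem 3.4]{CP} is stated for every $S$, and convex position is assumed only in its proof. We treat the remaining configurations by a separate, longer argument. It falls short of that statement in one respect: the calibration is the differential of a Lipschitz map, and we do not prove that it is approximately regular. In another respect it gives more, because it works for $\|\cdot\|_\flat$ too. So the failure of the converse for this norm, inferred in \cite{CP} from a count of inequalities, does not occur for calibrations in this weak sense.

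The note is organized as follows. Section \ref{notions} recalls the definitions. Section \ref{convex} contains the proof of the comparison theorem, and Section \ref{general} deals with arbitrary configurations. In Section \ref{example} we show that \cite[Theorem 3.2]{CP} is false without convexity, which answers a question left open there. A point about traces is settled in the Appendix.

\section{The two notions of calibration}\label{notions}

We write $v^\perp$ for the anticlockwise rotation of $v$ by a right angle. As in \cite{CP}, a bounded Borel vector field is \emph{approximately regular} if, at $\Ha^1$--almost every point of every Lipschitz curve, it has traces from both sides, and their normal components equal that of the field itself. For such a field $\Psi$ with zero divergence, and a $BV$ function $w$ on a bounded Lipschitz domain $A$, the divergence theorem $\int_A\Psi\cdot Dw=\int_{\partial A}w\,\Psi\cdot\nu\,d\Ha^1$ holds \cite[Section 2]{ABD}.

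\subsection{Sets in a covering \cite{ABP,Br,CP1}}

Join the points of $S$ by a simple arc, take $n$ copies of its complement, and glue sheet $j$ to sheet $j+i \pmod n$ across the part of the arc between $p_i$ and $p_{i+1}$. Up to isomorphism, the result is the covering $Y$ of $\R^2\setminus S$ in which a loop shifts the sheets by the sum of its winding numbers around the points of $S$, modulo $n$. In particular $Y$ is trivial outside $\Conv(S)$. We fix one component $Y_\infty$ of that part of $Y$.

Let $\Lambda$ be a bounded regular open set with connected complement, containing the arc and $\Conv(S)$. A set $E\subset Y$ of finite perimeter is \emph{constrained} if it contains exactly one point of almost every fibre and coincides with $Y_\infty$ over $\R^2\setminus\Lambda$. The first problem is
\begin{equation}\label{PE}
\min\{P(E): E \text{ constrained}\}\,.
\end{equation}

\begin{dfnz}
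An approximately regular field $\Psi:Y\to\R^2$ is \emph{admissible} if $\operatorname{div}\Psi=0$ and $|\Psi(\xi)-\Psi(\xi')|\le2$ whenever $\xi,\xi'$ lie in the same fibre. It is a \emph{calibration} for $E$ if moreover $\int_Y\Psi\cdot D\chi_E=P(E)$.
\end{dfnz}

Let $\mathcal W$ be the class of functions on $Y$ that have finite total variation, take finitely many values, and equal $\chi_{Y_\infty}$ over the complement of a bounded set. Let $\mathcal W_1\subset\mathcal W$ consist of those with sum $1$ on almost every fibre. The inequality below is essentially \cite[Theorem 4.2]{CP}; we include a proof.

\begin{lemma}\label{flux}
If $\Psi$ is admissible, the \emph{flux} $\Fl(\Psi):=\int_Y\Psi\cdot Dw$ does not depend on $w\in\mathcal W$, and $\Fl(\Psi)\le|Dw|(Y)$ for $w\in\mathcal W_1$. In particular $\Fl(\Psi)\le P(E)$ for every constrained $E$, with equality if and only if $\Psi$ calibrates $E$.
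\end{lemma}

\begin{proof}
By the divergence theorem the integral is the flux of $\Psi$ through a large circle in $Y_\infty$. The punctures do not contribute, since $\Psi$ and $w$ are bounded. If $w\in\mathcal W_1$, its jumps $\eta_1,\dots,\eta_n$ over a point of the plane add up to $0$, while the normal components $t_j$ of $\Psi$ lie in some interval $[c-1,c+1]$. Hence $\sum t_j\eta_j=\sum(t_j-c)\eta_j\le\sum|\eta_j|$.
\end{proof}

\subsection{Currents with coefficients in $\Z^{n-1}$ \cite{MM}}

Let $g_1,\dots,g_{n-1}$ be the standard basis of $\R^{n-1}$. Put $g_n=-(g_1+\dots+g_{n-1})$ and $m_j=g_1+\dots+g_j$, so that $m_0=m_n=0$. With indices modulo $n$, set
\begin{equation}\label{B}
B:=\sum_{i=1}^n g_i\delta_{p_i}=\sum_{i=1}^n m_i(\delta_{p_i}-\delta_{p_{i+1}})\,.
\end{equation}
The norm of \cite{MM} is
\[
\|\theta\|_\flat=\max\{0,\theta_1,\dots,\theta_{n-1}\}-\min\{0,\theta_1,\dots,\theta_{n-1}\}\,.
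\]
It is invariant under permutations of $g_1,\dots,g_n$, so for this norm the labelling of $S$ is immaterial. The unit ball of the norm $\|\cdot\|_\natural$ of \cite{CP} is the convex hull of the vectors $m_i-m_j$. Thus $\|\cdot\|_\flat\le\|\cdot\|_\natural$, and both norms satisfy
\begin{equation}\label{norms}
\|m_i-m_j\|\le1\,,\qquad \|\theta\|\ge1\quad\text{for }\theta\in\Z^{n-1}\setminus\{0\}\,.
\end{equation}
A rectifiable current $T=[\Gamma,\tau,\theta]$ consists of a $1$--rectifiable set $\Gamma$, a unit tangent field $\tau$ and an integrable multiplicity $\theta:\Gamma\to\Z^{n-1}\setminus\{0\}$. Its mass is $\M(T)=\int_\Gamma\|\theta\|\,d\Ha^1$ and its boundary is given by $\partial T(h)=\int_\Gamma\langle\partial_\tau h,\theta\rangle\,d\Ha^1$. The second problem is
\begin{equation}\label{MT}
\min\{\M(T): T \text{ rectifiable},\ \partial T=B\}\,.
\end{equation}

\begin{dfnz}\label{calcur}
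A field $\Phi$ of $(n-1)\times2$ matrices on $\R^2$, whose rotated rows $\Phi_k^\perp$ are approximately regular, is a \emph{calibration} for $T=[\Gamma,\tau,\theta]$ if
\begin{itemize}
\item[(i)] $d\Phi=0$;
\item[(ii)] $\langle\Phi(x)v,\zeta\rangle\le|v|\,\|\zeta\|$ for all $x,v\in\R^2$ and $\zeta\in\R^{n-1}$;
\item[(iii)] $\langle\Phi\tau,\theta\rangle=\|\theta\|$ at $\Ha^1$--almost every point of $\Gamma$.
\end{itemize}
If only (i) and (ii) are required, we call $\Phi$ \emph{admissible}.
\end{dfnz}

Call $h:\R^2\to\R^{n-1}$ \emph{short} if $\langle h,\zeta\rangle$ is $\|\zeta\|$--Lipschitz for every $\zeta$. The formula for $\partial T$ extends to Lipschitz maps by cutting off and mollifying. So every short map and every competitor in \eqref{MT} satisfy
\begin{equation}\label{weak}
B(h)=\int_\Gamma\langle\partial_\tau h,\theta\rangle\,d\Ha^1\le\M(T)\,.
\end{equation}
An admissible $\Phi$ is almost everywhere the differential of a short map $h$, its \emph{potential}. Mollification and approximate regularity give $\partial_\tau h=\Phi\tau$ almost everywhere on every Lipschitz curve. Therefore
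\begin{equation}\label{crit}
\Phi \text{ calibrates } T\quad\Longleftrightarrow\quad B(h)=\M(T)\,.
\end{equation}

\section{Comparison of the two notions}\label{convex}

In this section $S$ lies on the boundary of a convex set and is labelled anticlockwise, which is the labelling prescribed for $\|\cdot\|_\natural$ in \cite[Remark 3.5]{CP}. We may take the convex set to be a closed polygon $Q\subset\Lambda$, namely $\Conv(S)$, or a thin triangle if $S$ is collinear.

Let $\Pi:\R^2\to Q$ be the nearest point projection, and let $R_i$ be an outer normal ray to $Q$ at $p_i$. The map $\Pi$ is $1$--Lipschitz and collapses $R_i$ to $p_i$. Let $W_i$ be the part of $\R^2\setminus Q$ between $R_i$ and $R_{i+1}$. We cut $Y$ along these disjoint rays. Over $U=\R^2\setminus\bigcup_iR_i$ we get $n$ sheets, which can be numbered so that
\begin{itemize}
\item crossing a ray anticlockwise leads from sheet $j$ to sheet $j+1$;
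\item over $W_i$, the set $Y_\infty$ is sheet $i$.
\end{itemize}
A superscript $j$ denotes restriction to sheet $j$.

Let $\Psi$ be admissible. Since $Q$ is convex, there are Lipschitz functions $f_1,\dots,f_n=f_0$ and a map $h=(h_1,\dots,h_{n-1})$ on $Q$ with
\begin{equation}\label{dict}
\Psi^j=2(\nabla f_j)^\perp\,,\qquad \langle h,m_j\rangle=f_j-f_0\,;
\end{equation}
indeed, take $h_k=f_k-f_{k-1}$. This is the change of unknowns of \cite{CP}, written for potentials. Compute the flux with $w$ the characteristic function of the part of $Y_\infty$ outside $Q$. Along $\partial Q$ from $p_i$ to $p_{i+1}$ the integrand is $\Psi^i\cdot\nu=-2\partial_\tau f_i$. By \eqref{B},
\begin{equation}\label{key}
\Fl(\Psi)=2\sum_{i=1}^n\big(f_i(p_i)-f_i(p_{i+1})\big)=2B(h)\,.
\end{equation}

To leave $Q$, observe that if $h$ is short on $Q$, then $h\circ\Pi$ is short on $\R^2$ and constant on each ray. A slight smoothing, postponed to the Appendix, provides the traces of its differential and gives the following.

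\begin{lemma}\label{ext}
Let $h$ be the potential on $Q$ of a matrix field that is admissible in a neighbourhood of $Q\setminus S$. Then $h$ extends to the potential of an admissible field on $\R^2$ that vanishes on the rays $R_i$.
\end{lemma}

\medskip
\noindent\textbf{From currents to coverings}

\begin{thm}[{\cite[Theorem 3.2]{CP}}]\label{one}
If a minimizer $T$ of \eqref{MT} has a calibration, for either of the two norms, then every minimizer $E$ of \eqref{PE} has a calibration.
\end{thm}

\begin{proof}
Let $h$ be the potential of the calibration, modified outside $Q$ by Lemma \ref{ext}, and put $\Psi^j=2(\nabla\langle h,m_j\rangle)^\perp$. These fields have zero divergence, and their normal traces on the rays vanish. So they glue to an approximately regular field $\Psi$ on $Y$ with zero divergence. It is admissible, because $|\Psi^i-\Psi^j|\le2\|m_i-m_j\|\le2$. By \eqref{crit}, \eqref{key} and Lemma \ref{flux},
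\[
2\M(T)=2B(h)=\Fl(\Psi)\le P(E)\,.
\]
It remains to find a constrained set with perimeter at most $2\M(T)$.

Write $\Pi_\#T=[\Gamma,\tau,\theta]$, so that $\Gamma\subset Q$ and $\Ha^1(\Gamma)\le\M(T)$ by \eqref{norms}. The sum $Z$ of the $n-1$ components of $\Pi_\#T$ has boundary $\sum_{i=1}^n\delta_{p_i}-n\delta_{p_n}$. With the rays oriented outwards,
\[
Z+\cur{R_1}+\dots+\cur{R_n}-n\cur{R_n}
\]
is thus an integer cycle in the plane, hence the boundary of a function $v\in BV_{loc}(\R^2;\Z)$. Outside $Q$, this function changes only across the rays, where it increases by $1$ modulo $n$ in the anticlockwise direction. After adding a constant, $v\equiv i \pmod n$ on $W_i$.

Let $E'$ consist, over each $x\in U$, of the point on sheet $v(x)$ modulo $n$. It coincides with $Y_\infty$ outside $Q$, so it is constrained and has no boundary over the rays. Its reduced boundary lies over $\Gamma$, with at most two points in almost every fibre. Hence $P(E')\le2\Ha^1(\Gamma)\le2\M(T)$.
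\end{proof}

\medskip
\noindent\textbf{From coverings to currents}

\begin{thm}[{\cite[Theorem 3.4]{CP}}, convex position]\label{two}
If a minimizer $E$ of \eqref{PE} has a calibration $\Psi$, then every minimizer $T$ of \eqref{MT} for the norm $\|\cdot\|_\natural$ has a calibration.
\end{thm}

\begin{proof}
Define $\Phi$ on $U$ by $2\Phi_k^\perp=\Psi^k-\Psi^{k-1}$. It suffices to test (ii) with $\zeta=m_i-m_j$, where it reads $|\Psi^i-\Psi^j|\le2$. So $\Phi$ is admissible on $U$, and its potential on $Q$ is the map $h$ of \eqref{dict}. Extend $h$ by Lemma \ref{ext}. By \eqref{key} and \eqref{weak},
\[
P(E)=\Fl(\Psi)=2B(h)\le2\M(T)\,.
\]
In view of \eqref{crit}, it remains to find a competitor with mass at most $P(E)/2$.

Take a large open disc $\Di$ and, in the spirit of \cite[Lemma 3.1]{CP}, consider the cycle $\sum_jm_j\,\partial\cur{E^j\cap\Di}$. Its part $C$ in $U\cap\Di$ has multiplicities $m_i-m_j$, so $\M(C)\le P(E)/2$. Its part on the rays is annihilated by $\Pi_\#$. Its part on $\partial\Di$ consists of the arcs from $R_j$ to $R_{j+1}$ with multiplicity $m_j$, and $\Pi_\#$ sends it to a current with boundary $-B$, by \eqref{B}. Hence $\partial\Pi_\#C=B$, and $\M(\Pi_\#C)\le P(E)/2$.
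\end{proof}

\section{Arbitrary configurations}\label{general}

From now on $S$ is arbitrary. Only here and in the next section do we use the two equivalence theorems: the minimum in \eqref{PE} is $2L$ \cite[Theorem 2.30]{CP1}, and the minimum in \eqref{MT} for $\|\cdot\|_\flat$ is $L$ \cite[Theorem 2.4]{MM}. For $\|\cdot\|_\natural$, the points are understood to be labelled so that the minimum in \eqref{MT} is again $L$. This is the setting of \cite[Theorem 3.4]{CP}.

\begin{thm}\label{three}
Suppose that a minimizer of \eqref{PE} has a calibration $\Psi$, and let $T$ be a minimizer of \eqref{MT}, for either norm. Then there is a short map $h$ with $B(h)=\M(T)$. Consequently a bounded Borel representative of $Dh$ satisfies {\rm(i)}, {\rm(ii)} and {\rm(iii)} of Definition \ref{calcur}.
\end{thm}

We deduce the theorem from a lemma, which is proved afterwards.

\begin{lemma}\label{poly}
Let $C$ be a polyhedral $1$--current with coefficients in $\R^{n-1}$ and $\partial C=B$. Then $\inf_{w\in\mathcal W_1}|Dw|(Y)\le2\M_\flat(C)$, where $\M_\flat$ is the mass for $\|\cdot\|_\flat$.
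\end{lemma}

\begin{proof}[Proof of Theorem \ref{three}]
We argue by duality, as in \cite{Fe}. On the vector space of boundaries of polyhedral currents with coefficients in $\R^{n-1}$, consider the seminorm $\mu(B')=\inf\{\M_\flat(C):\partial C=B'\}$. Lemmas \ref{flux} and \ref{poly} give $2\mu(B)\ge\Fl(\Psi)=2L$. By the Hahn--Banach theorem there is a linear functional $\lambda\le\mu$ with $\lambda(B)=\mu(B)$. Define $h$ by $\langle h(x),\zeta\rangle=\lambda(\zeta\delta_x-\zeta\delta_0)$. It is short for $\|\cdot\|_\flat$, hence also for $\|\cdot\|_\natural$, and $B(h)=\mu(B)\ge L=\M(T)$. So equality holds in \eqref{weak}. For the last assertion take $\partial_\tau h\otimes\tau$ on $\Gamma$ and $Dh$ off $\Gamma$, with value $0$ where these derivatives do not exist.
\end{proof}

The proof of the lemma borrows from network optimization. Inequality \eqref{cut} is the directed cut constraint for Steiner trees \cite{Wo}, and distances in the dual of a plane graph are used as in \cite{KNK}. The exchange argument of Step 3 is familiar from planar shortest paths \cite{Kl} and from filling problems \cite{Iv}. For turning numbers of homotopy classes see \cite{Ch}. We write $[a>b]$ for $1$ if $a>b$ and $0$ otherwise.

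\begin{proof}[Proof of Lemma \ref{poly}]
Choose a closed disc $\Di\supset S$ with exactly one point of $S$ on its boundary. By the symmetry of $\|\cdot\|_\flat$ we may assume that this point is $p_n$. Fix $o\in\partial\Di\setminus S$. Project the endpoints of the segments of $C$ onto $\Conv(S)$, subdivide, and add segments of multiplicity zero. This does not increase the mass, and $C$ is now carried by a connected plane graph $G\subset\Conv(S)$ with $S$ among its vertices. The \emph{faces}, that is, the components of $\Di\setminus G$, are simply connected.

Paths will be polygonal, in general position, and interior to $\Di$ except for endpoints at $o$. When a path crosses an edge, orient the edge towards the left of the path and charge $\max\{0,\theta_1,\dots,\theta_{n-1}\}$, where $\theta$ is the resulting multiplicity. The charges for the two directions of crossing add up to $\|\theta\|_\flat$. Let $\ell$ be the total charge of a path. The $k$--th component of $C$ is a unit flow from $p_n$ to $p_k$, and no loop surrounds $p_n$. Hence
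\begin{equation}\label{cut}
\ell(\sigma)\ge1\quad\text{for every anticlockwise simple loop $\sigma$ surrounding a point of $S$.}
\end{equation}

\emph{Step 1: a lower bound for $\ell$.}
By uniformization, the universal covering $\varphi:X\to\Di\setminus S$ can be realized with $X$ the union of the upper half-plane and an open subset of $\R$, and with $\varphi$ holomorphic and $\varphi'\ne0$ on all of $X$. We lift $G$ and $\ell$ to $X$, and put $O=\varphi^{-1}(o)\subset\R$. At every $a\in O$ the vector $\varphi'(a)$ is positively tangent to $\partial\Di$ at $o$. So a continuous branch of $\arg\varphi'$ takes at $a$ the value $\alpha+2\pi\kappa(a)$, with $\alpha$ fixed and $\kappa(a)\in\Z$. For $a,b\in O$ set
\[
N(a,b)=\kappa(b)-\kappa(a)+[a>b]\,.
\]
Clearly $N(a,a)=0$ and $N(a,b)\le N(a,c)+N(c,b)$.

Let $a\neq b$, and join $a$ to $b$ by a smooth simple arc in the half-plane, perpendicular to $\R$ at its ends. By Hopf's Umlaufsatz its tangent turns by $\pi$ if $a>b$, and by $-\pi$ if $a<b$. So the tangent of its image under $\varphi$ turns by $2\pi N(a,b)-\pi$. This has two consequences. First, $N$ is invariant under deck transformations, since these are conformal and do not change the image. Second, if a simple loop at $o$ lifts to a path from $a$ to $b\neq a$, then $N(a,b)$ is $1$ for an anticlockwise loop and $0$ for a clockwise one. Indeed the loop, once smoothed and made perpendicular to $\partial\Di$ at both ends, turns by $\pi$ or $-\pi$ respectively.

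We claim that
\begin{equation}\label{lower}
\ell(\gamma)\ge N(a,b)\quad\text{whenever a loop $\gamma$ at $o$ lifts to a path from $a$ to $b$.}
\end{equation}
For simple loops this follows from \eqref{cut} and $\ell\ge0$. Otherwise, stop when $\gamma$ first returns to a point already visited, and write $\gamma=\beta\sigma\gamma'$ with $\sigma$ the simple loop just closed. Since $\beta$ is simple and lies outside $\sigma$, the loop $\beta\sigma\beta^{-1}$ is homotopic to a simple loop at $o$ that has the orientation of $\sigma$ and surrounds the same points of $S$. If its lift from $a$ ends at $c$, then $N(a,c)\le\ell(\sigma)$ by \eqref{cut}. By induction on the number of double points, $N(c,b)\le\ell(\beta\gamma')$. Adding the two inequalities gives \eqref{lower}.

\emph{Step 2: probability measures on $O$.}
Fix $\varepsilon>0$ and charge an extra $\varepsilon$ for every crossing. Let $d(y,z)$ be the least charge of a path in $X$ from $y$ to $z$. It depends only on the lifted faces containing $y$ and $z$. For $y$ in a lifted face and $t\in\R$ put
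\[
F_y(t)=\min_{b\in O}\big\{[t>b]+\kappa(b)+d(b,y)\big\}\,.
\]
Continuing a path $\gamma$ from $b$ to $y$ by a fixed path from $y$ to $O$, we see from \eqref{lower} that $\kappa(b)+\ell(\gamma)$ is bounded below, uniformly in $b$ and $\gamma$. A lifted face has finitely many edges and contains at most one point of $O$, so only finitely many $b$ reach $y$ with a given number of crossings. Hence $b\mapsto\kappa(b)+d(b,y)$ has finite sublevel sets. It follows that $F_y$ is a nondecreasing step function with finitely many jumps, all at points of $O$, and with total increase $1$. Its jumps $u_y(a)=F_y(a+)-F_y(a)$ form a probability measure $u_y$ on $O$.

We have $F_y(a)-\kappa(a)=\min_b\{N(a,b)+d(b,y)\}$, and $F_y(a+)-\kappa(a)$ is the same minimum with $N(a,a)$ replaced by $1$. So $u_{\rho y}(\rho a)=u_y(a)$ for every deck transformation $\rho$. If $y$ lies in the lifted face of some $a\in O$, then \eqref{lower} gives $\kappa(b)+d(b,y)\ge\kappa(a)+[b>a]$, with equality for $b=a$. In that case $F_y(t)=\kappa(a)+[t>a]$, that is, $u_y=\delta_a$.

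\emph{Step 3: the variation of $u$.}
We show that, for interior points $y,z$ of lifted faces,
\begin{equation}\label{lip}
\sum_{a\in O}|u_z(a)-u_y(a)|\le2\big(d(y,z)+d(z,y)\big)\,.
\end{equation}
The left side is the total variation of $\Delta=F_z-F_y$. This function takes values in $[-d(z,y),d(y,z)]$ and has the same limit at $\pm\infty$. So it suffices to show that it crosses each level at most twice. If it does not, there are interlaced pairs $\{s,s'\}$ and $\{t,t'\}$ in $\R$ such that $\Delta(s)$ and $\Delta(s')$ both exceed $\Delta(t)$ and $\Delta(t')$.

Now $F_y(t)$ is the least cost of a \emph{route} from $t$ to $y$ of the following kind. Move in the positive direction along the circle $\R\cup\{\infty\}$, paying $1$ at each passage through $\infty$; leave it at some $b\in O$, paying $\kappa(b)$; then follow a path to $y$, paying its charge. Take optimal routes from $s,s'$ to $y$ and from $t,t'$ to $z$. They join interlaced boundary points of a closed disc, so one of the first two meets one of the last two. Say that these are the routes from $s$ and from $t$. Exchanging their tails at a common point yields routes from $s$ to $z$ and from $t$ to $y$, with the same total cost. Thus $F_z(s)+F_y(t)\le F_y(s)+F_z(t)$. This says $\Delta(s)\le\Delta(t)$, a contradiction.

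\emph{Step 4: passing to $Y$.}
Let $q_a:X\to Y$ be the lift of $\varphi$ that sends $a\in O$ to the point of $Y_\infty$ over $o$. For $\xi\in Y$ over $\varphi(y)$ put
\[
w(\xi)=\sum_{a\,:\,q_a(y)=\xi}u_y(a)\,.
\]
Since $q_{\rho a}\circ\rho=q_a$, Step 2 shows that this does not depend on the choice of $y$. The function $w$ has sum $1$ on the fibres and is constant on each sheet over each face. The set $\Di\setminus\Conv(S)$ is connected, contains $o$ and misses $G$. Over it $w=\chi_{Y_\infty}$, by the end of Step 2. So $w$ extends to an element of $\mathcal W_1$. By \eqref{lip}, the absolute values of its jumps over an edge of multiplicity $\theta$ add up to at most $2\|\theta\|_\flat+4\varepsilon$. Hence $|Dw|(Y)\le2\M_\flat(C)+4\varepsilon\Ha^1(G)$, and $\varepsilon$ is arbitrary.
\end{proof}

\section{A configuration with no calibration on the covering}\label{example}

After \cite[Theorem 3.2]{CP} it is suggested that convex position might be superfluous in that result. It is not.

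\begin{ex}[A regular hexagon and its centre]
Let $p_1,\dots,p_6$ be the vertices of a regular hexagon $Q$ of side $1$, and let $p_7$ be its centre. Tripods in three alternate triangles $p_7p_kp_{k+1}$ connect $S$, so $L\le3\sqrt3$.

A calibration for currents is known \cite[Example 3.11]{MM}, and one is easily written with potentials. For $k\le6$, let $h_k$ be affine on each of the six triangles, equal to $\sqrt3/2$ at $p_k$ and to $0$ at the other points of $S$. Every sum of distinct $h_k$ has gradient of length $0$ or $1$. The extreme points of the unit ball of $\|\cdot\|_\flat$ are, up to sign, the sums of distinct $g_k$ with $k\le6$. So $h\circ\Pi$ is short and piecewise affine, and $B(h)=3\sqrt3$. Therefore $L=3\sqrt3$, and every minimizer of \eqref{MT} for $\|\cdot\|_\flat$ has a calibration.

On the other hand, let $w\in\mathcal W_1$ equal $1/7$ over $Q$ and $\chi_{Y_\infty}$ elsewhere. By Lemma \ref{flux}, every admissible $\Psi$ satisfies
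\[
\Fl(\Psi)\le|Dw|(Y)=6\Big(\frac67+6\cdot\frac17\Big)=\frac{72}7<6\sqrt3=2L\,.
\]
Hence no minimizer of \eqref{PE} has a calibration.
\end{ex}

\section*{Appendix: Regularity of the extension}

\begin{proof}[Proof of Lemma \ref{ext}]
Count the points of $S$ among the vertices of $Q$. The exterior of $Q$ splits into the normal cones at the vertices, which contain the rays $R_i$, and the half-strips over the sides. On each cone we let $h$ be constant, equal to its value at the vertex.

Write a half-strip as $[0,l]\times[0,\infty)$. Extend $g=h(\cdot,0)$ to $\R$ so that $g'$ is even and $2l$--periodic, and set
\[
h(s,t)=\frac12\int_{-1}^1g(s+tr)\,dr\,.
\]
This equals $g(0)$ for $s=0$ and $g(l)$ for $s=l$, so the extension is continuous. Let $\|\zeta\|\le1$ and $\psi(r)=\langle g'(s+tr),\zeta\rangle$. Bessel's inequality for the functions $1$ and $\sqrt3\,r$ gives
\[
|\nabla\langle h,\zeta\rangle|^2=\Big(\frac12\int_{-1}^1\psi\Big)^2+\Big(\frac12\int_{-1}^1r\psi\Big)^2\le\frac12\int_{-1}^1\psi^2\le1\,,
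\]
so the extension is short. For $t>0$ it is of class $C^1$, with
\[
\partial_sh=\frac{g(s+t)-g(s-t)}{2t}\,,\qquad \partial_th=\frac{g(s+t)+g(s-t)-2h(s,t)}{2t}\,.
\]
Wherever $g'(s_0)$ exists, these derivatives have nontangential limits $g'(s_0)$ and $0$ at $(s_0,0)$.

Define the new field as the given one in the interior of $Q$, and as $Dh$ in the open half-strips and cones. On the finitely many segments and rays that separate these regions define it as $\partial_\tau h\otimes\tau$, and as $0$ at the vertices and where this derivative does not exist. The field satisfies (i) and (ii) and vanishes on each $R_i$. Along the separating lines it has traces from both sides almost everywhere, with tangential component $\partial_\tau h$. A Lipschitz curve is tangent to a line at almost every point where it meets that line. Hence the rotated rows are approximately regular.
\end{proof}

\end{document}
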